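# A Short Convergence Proof for Distributed GNE Seeking by Douglas-Rachford Splitting

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Huang and Hu proved that a distributed Douglas-Rachford algorithm converges to a variational generalized Nash equilibrium under either of two sets of assumptions. We give one elementary proof for both cases. The main step treats the extended pseudogradient as an inexact evaluation of the pseudogradient at the decisions actually played, which reduces restricted monotonicity to completing a square. Convergence then follows from two inner-product inequalities. The proof needs neither continuity of the resolvents nor the theory of maximally monotone operators. It also allows a smaller consensus weight and requires strong monotonicity only on the product of the local feasible sets.**

## I. Introduction

In a generalized Nash equilibrium problem (GNEP), the players are coupled through both their costs and their constraints [2]. When communication is limited to a graph, each player must act on estimates of the others' decisions. The operator describing this enlarged system can fail to be monotone even if the game is strongly monotone.

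Pavel [3] handles this difficulty by restricted monotonicity, in which one of the two points compared is on consensus. The estimate behind it decomposes the local estimates around their average, bounds four inner products, and tests a $2\times2$ matrix for positive semidefiniteness. The proximal-point analysis in [4] invokes that estimate, and [5] uses a similar decomposition. Huang and Hu [1] propose a Douglas-Rachford (DR) algorithm and prove its convergence in two settings. In the monotone setting [1, Thm. 2], they appeal to the general DR convergence theorem. In the harder setting [1, Thm. 3], they combine the estimate above with properties of reflected resolvents and a continuity lemma based on an implicit function theorem. Their stochastic extension [6] builds on these results. A general nonmonotone theory covering DR splitting is developed in [7]. Applying it to a game still requires verifying a condition of restricted monotonicity type, and [7, Thm. 2.4(v)] assumes a continuous resolvent to obtain convergence of the resolvent outputs.

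This paper proves both theorems of [1] together, with two simplifications. First, we apply strong monotonicity at the players' actual decisions instead of the average estimate. This leaves a single error term and improves the bound on the consensus weight. Second, we observe that restricted monotonicity already bounds the error of the output sequence by that of the auxiliary sequence, so the continuity lemma can be dropped.

The remaining ingredients are known. The algorithm, its step sizes, and the zero-finding reformulation are from [1]. Adding two monotonicity inequalities is the classical route to the DR descent estimate [8]; see [9] for a streamlined treatment of the monotone case. The final subsequence step is the usual Fejér argument [10, Ch. 5], and limit points are identified directly from an inclusion also in [4], [7]. Comparing estimates with actual decisions is familiar from leader-following schemes [11].

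*Basic Notations:* We write $[v_1;\dots;v_N]$ or $[v_i]_i$ for a vertical stack and $\mathrm{blkd}$ for a block-diagonal matrix. The norms $\|A\|_1$ and $\|A\|_\infty$ are the largest absolute column and row sums. For $\Phi\succ0$, let $\langle u,v\rangle_\Phi:=u^T\Phi v$, with norm $\|\cdot\|_\Phi$. A closed convex set $S$ has indicator function $\iota_S$ and normal cone $N_S$, which is empty outside $S$. Directly from its definition, $N_S$ is monotone and has a closed graph. The zero set of an operator $T$ is $\mathrm{Zer}(T)$.

## II. Problem Formulation

### A. Game Formulation and GNE

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to solve

$$\min_{x_i\in\Omega_i}J_i(x_i;x_{-i})\quad\text{subject to}\quad Ax\le b. \tag{1}$$

Here $x:=[x_i]_i\in\mathbb R^n$, $A:=[A_1,\dots,A_N]$, and $b=\sum_ib_i\in\mathbb R^m$. Put $\Omega:=\prod_i\Omega_i$ and $\mathcal X:=\{x\in\Omega\mid Ax\le b\}$. The pseudogradient is $F(x):=[\partial_{x_i}J_i(x_i;x_{-i})]_i$.

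**Assumption 1.** *(Convexity) Every function $J_i(\cdot\,;x_{-i})$ is proper, lower semicontinuous, and convex.*

**Assumption 2.** *(Feasible Sets) The sets $\Omega_i$ are closed and convex, and Slater's condition holds: some point in the relative interior of $\Omega$ satisfies $Ax\le b$.*

As in [1], $x$ is a variational generalized Nash equilibrium (v-GNE) if, for some $\lambda\in\mathbb R^m$, it satisfies the KKT conditions

$$0\in F(x)+N_\Omega(x)+A^T\lambda,\qquad 0\in b-Ax+N_{\mathbb R^m_+}(\lambda). \tag{2}$$

**Remark 1.** *Like [1], we identify each local minimization with its first-order inclusion. Explicitly, $J_i(\cdot\,;x_{-i})$ is understood to be finite somewhere on $\Omega_i$, with*

$$\partial_{x_i}(J_i+\iota_{\Omega_i})=\partial_{x_i}J_i+N_{\Omega_i}. \tag{3}$$

*This is automatic for real-valued costs, smooth or not [12, Thm. 23.8], and in particular under Assumption 5 below. For extended-valued costs it is used tacitly in [1], and Appendix E shows that the convergence statement is false without it.*

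### B. Networked Game Formulation

**Assumption 3.** *(Communicability) The players are the nodes of a weakly connected directed graph without self-loops.*

Let $B$ be the incidence matrix, whose column for the edge $(j,i)$ has $+1$ in row $i$ and $-1$ in row $j$. Let $L:=BB^T$, let $\sigma_1$ be its smallest positive eigenvalue, and let $d_i$ be the number of edges incident to $i$. Connectivity gives $\ker B^T=\ker L=\mathrm{span}(\mathbf 1_N)$. Write $B_q:=B\otimes I_q$ and $L_q:=L\otimes I_q$.

Player $i$ stores a multiplier $\lambda_i\in\mathbb R^m$ and a vector $y_i\in\mathbb R^n$, made up of its own decision $y_i^i$ and its estimates $y_i^{-i}$. Their stacks are $\boldsymbol\lambda$ and $\boldsymbol y$. The selection matrix $\mathcal R$ and the extended pseudogradient $\mathcal F$ are defined by

$$\mathcal R\boldsymbol y:=[y_i^i]_i,\qquad \mathcal F(\boldsymbol y):=[\partial_{y_i^i}J_i(y_i^i;y_i^{-i})]_i .$$

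They satisfy

$$\|\mathcal R\boldsymbol y\|\le\|\boldsymbol y\|,\qquad \mathcal R(\mathbf 1_N\otimes x)=x,\qquad \mathcal F(\mathbf 1_N\otimes x)=F(x). \tag{4}$$

Each edge stores multipliers $\mu_{ji}\in\mathbb R^n$ and $z_{ji}\in\mathbb R^m$, with stacks $\boldsymbol\mu$ and $\boldsymbol z$. Finally, set $\omega:=[\boldsymbol y;\boldsymbol\lambda;\boldsymbol\mu;\boldsymbol z]$, $\Lambda:=\mathrm{blkd}(A_1,\dots,A_N)$, and $\boldsymbol b:=[b_i]_i$.

## III. Distributed Algorithm with the DR Splitting

This section restates the construction of [1] in stacked form.

### A. Zero-finding Problem

For weights $\rho_\mu,\rho_z\ge0$, define

$$\mathcal B:=\frac12\begin{bmatrix}\rho_\mu L_n&(\Lambda\mathcal R)^T&B_n&0\\-\Lambda\mathcal R&\rho_zL_m&0&B_m\\-B_n^T&0&0&0\\0&-B_m^T&0&0\end{bmatrix},\qquad 
\mathcal C\omega:=\begin{bmatrix}\mathcal R^T\big(\mathcal F(\boldsymbol y)+N_\Omega(\mathcal R\boldsymbol y)\big)\\ \boldsymbol b+N_{\mathbb R_+^{mN}}(\boldsymbol\lambda)\\0\\0\end{bmatrix}.$$

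The operators of [1] are $\mathcal B$, $\mathcal A:=\mathcal B+\mathcal C$, and $\mathcal T:=\mathcal A+\mathcal B$. The off-diagonal blocks of $\mathcal B$ cancel in its quadratic form, so

$$\langle\omega,\mathcal B\omega\rangle\ge\tfrac{\rho_\mu}{2}\langle\boldsymbol y,L_n\boldsymbol y\rangle\ge0. \tag{5}$$

**Theorem 1** (cf. [1, Thm. 1])**.** *Let Assumptions 1-3 hold. A pair $(\boldsymbol y,\boldsymbol\lambda)$ extends to a zero $[\boldsymbol y;\boldsymbol\lambda;\boldsymbol\mu;\boldsymbol z]$ of $\mathcal T$ if and only if $\boldsymbol y=\mathbf 1_N\otimes x$ and $\boldsymbol\lambda=\mathbf 1_N\otimes\lambda$ for a solution $(x,\lambda)$ of (2).*

*Proof.* See Appendix A. □

### B. Operator Splitting

Player $i$ has positive step sizes $\tau_{1i},\tau_{2i}$, and edge $e$ has positive step sizes $\tau_{3e},\tau_{4e}$. Collect them in diagonal matrices $\boldsymbol\tau_1,\dots,\boldsymbol\tau_4$ acting on the four blocks of $\omega$. The design matrix is

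$$\Phi:=\begin{bmatrix}\boldsymbol\tau_1^{-1}-\frac{\rho_\mu}2L_n&-\frac12(\Lambda\mathcal R)^T&-\frac12B_n&0\\-\frac12\Lambda\mathcal R&\boldsymbol\tau_2^{-1}-\frac{\rho_z}2L_m&0&-\frac12B_m\\-\frac12B_n^T&0&\boldsymbol\tau_3^{-1}&0\\0&-\frac12B_m^T&0&\boldsymbol\tau_4^{-1}\end{bmatrix},$$

so that

$$\Phi+\mathcal B=\begin{bmatrix}\boldsymbol\tau_1^{-1}&0&0&0\\-\Lambda\mathcal R&\boldsymbol\tau_2^{-1}&0&0\\-B_n^T&0&\boldsymbol\tau_3^{-1}&0\\0&-B_m^T&0&\boldsymbol\tau_4^{-1}\end{bmatrix}.$$

---

**Algorithm 1:** Distributed GNE Seeking [1, Algorithm 2]

**Initialize:** any $\tilde\omega^{(0)}$.

**For $k=0,1,\dots$,** with $\tilde\omega=\tilde\omega^{(k)}$:

*First half.* Compute $\omega^{(k+1)}=\omega$ from

$$\begin{aligned}
\boldsymbol p&=\tilde{\boldsymbol y}-\tfrac12\boldsymbol\tau_1\big(\rho_\mu L_n\tilde{\boldsymbol y}+(\Lambda\mathcal R)^T\tilde{\boldsymbol\lambda}+B_n\tilde{\boldsymbol\mu}\big),\\
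y_i^{-i}&=p_i^{-i},\qquad y_i^i=\operatorname*{argmin}_{v\in\Omega_i}\Big[J_i(v;y_i^{-i})+\tfrac1{2\tau_{1i}}\|v-p_i^i\|^2\Big],\\
\boldsymbol\lambda&=\mathrm{Proj}_{\mathbb R_+^{mN}}\Big[\tilde{\boldsymbol\lambda}+\boldsymbol\tau_2\big(\Lambda\mathcal R(\boldsymbol y-\tfrac12\tilde{\boldsymbol y})-\tfrac{\rho_z}2L_m\tilde{\boldsymbol\lambda}-\tfrac12B_m\tilde{\boldsymbol z}-\boldsymbol b\big)\Big],\\
\boldsymbol\mu&=\tilde{\boldsymbol\mu}+\boldsymbol\tau_3B_n^T(\boldsymbol y-\tfrac12\tilde{\boldsymbol y}),\qquad 
\boldsymbol z=\tilde{\boldsymbol z}+\boldsymbol\tau_4B_m^T(\boldsymbol\lambda-\tfrac12\tilde{\boldsymbol\lambda}).
\end{aligned}$$

*Second half.* Compute $\tilde\omega^{(k+1)}=\tilde\omega^+$ from

$$\begin{aligned}
\tilde{\boldsymbol y}^+&=\boldsymbol y-\boldsymbol\tau_1\big(\rho_\mu L_n(\boldsymbol y-\tfrac12\tilde{\boldsymbol y})+(\Lambda\mathcal R)^T(\boldsymbol\lambda-\tfrac12\tilde{\boldsymbol\lambda})+B_n(\boldsymbol\mu-\tfrac12\tilde{\boldsymbol\mu})\big),\\
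\tilde{\boldsymbol\lambda}^+&=\boldsymbol\lambda+\boldsymbol\tau_2\big(\Lambda\mathcal R(\tilde{\boldsymbol y}^+-\tfrac12\tilde{\boldsymbol y})-\rho_zL_m(\boldsymbol\lambda-\tfrac12\tilde{\boldsymbol\lambda})-B_m(\boldsymbol z-\tfrac12\tilde{\boldsymbol z})\big),\\
\tilde{\boldsymbol\mu}^+&=\boldsymbol\mu+\boldsymbol\tau_3B_n^T(\tilde{\boldsymbol y}^+-\tfrac12\tilde{\boldsymbol y}),\qquad 
\tilde{\boldsymbol z}^+=\boldsymbol z+\boldsymbol\tau_4B_m^T(\tilde{\boldsymbol\lambda}^+-\tfrac12\tilde{\boldsymbol\lambda}).
\end{aligned}$$

---

Each local problem is proper, lower semicontinuous, and strongly convex, so the updates are well defined for every $\tilde\omega$. By (3), the two halves are forward substitution in

$$\Phi\tilde\omega\in(\Phi+\mathcal B)\omega+\mathcal C\omega,\qquad(\Phi+\mathcal B)(\omega-\tilde\omega^+)=\mathcal B(2\omega-\tilde\omega).$$

With $\delta^{(k)}:=\tilde\omega^{(k)}-\tilde\omega^{(k+1)}$, these relations read

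$$\begin{aligned}\Phi(\tilde\omega^{(k)}-\omega^{(k+1)})&\in\mathcal A\omega^{(k+1)},\\ \Phi(\omega^{(k+1)}-\tilde\omega^{(k+1)})&=\mathcal B(\omega^{(k+1)}-\delta^{(k)}).\end{aligned} \tag{6}$$

## IV. Convergence Results

Only one of the next two assumptions is needed.

**Assumption 4.** *(Convergence Condition A) A v-GNE exists, and $\mathcal R^T\mathcal F+\frac{\rho_\mu}2L_n$ is monotone.*

**Assumption 5.** *(Convergence Condition B) The maps $F:\mathbb R^n\to\mathbb R^n$ and $\mathcal F:\mathbb R^{nN}\to\mathbb R^n$ are single-valued and Lipschitz, with constants $\theta_1$ and $\theta_2$. For some $\eta>0$, we have $\langle x-x',F(x)-F(x')\rangle\ge\eta\|x-x'\|^2$ for all $x,x'\in\Omega$, and*

$$\rho_\mu\ge\frac2{\sigma_1}\cdot\frac{(\theta_1+\theta_2)^2}{4\eta}. \tag{7}$$

**Remark 2.** *The hypotheses of [1] imply these. In Condition A, [1] asks for maximal monotonicity. In Condition B, it asks for strong monotonicity on all of $\mathbb R^n$ and for $\rho_\mu\ge\frac2{\sigma_1}\big(\frac{(\theta_1+\theta_2)^2}{4\eta}+\theta_2\big)$.*

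The step sizes in [1] are those of the following lemma.

**Lemma 1.** *The matrix $\Phi$ is positive definite if, for all players $i$ and edges $e$,*

$$\tau_{1i}^{-1}>\tfrac12\|A_i\|_1+(\tfrac12+\rho_\mu)d_i,\qquad\tau_{2i}^{-1}>\tfrac12\|A_i\|_\infty+(\tfrac12+\rho_z)d_i,\qquad\tau_{3e}^{-1},\tau_{4e}^{-1}>1.$$

*Proof.* Row $i$ of $L$ has absolute sum $2d_i$, row $i$ of $B$ has absolute sum $d_i$, and each row of $B^T$ has absolute sum $2$. Hence every diagonal entry of the symmetric matrix $\Phi$ exceeds the absolute sum of the other entries in its row. □

We use two properties of $\mathcal A$. The first is restricted monotonicity.

**Lemma 2.** *Let Assumptions 1-3 and either Assumption 4 or 5 hold. If $\omega^*\in\mathrm{Zer}(\mathcal T)$, $a^*\in\mathcal A\omega^*$, and $a\in\mathcal A\omega$, then $\langle\omega-\omega^*,a-a^*\rangle\ge0$. Under Assumption 4 this holds for arbitrary $\omega^*$.*

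*Proof.* See Appendix B. □

**Lemma 3.** *Under the assumptions of Lemma 2, with $\Phi\succ0$, the graph of $\mathcal A$ is closed.*

*Proof.* See Appendix C. □

**Theorem 2.** *Let Assumptions 1-3 and either Assumption 4 or 5 hold, and let $\Phi\succ0$. From any initial point, the sequence $\omega^{(k)}$ of Algorithm 1 converges to a zero of $\mathcal T$. In particular,*

$$\boldsymbol y^{(k)}\to\mathbf 1_N\otimes y^*,\qquad\boldsymbol\lambda^{(k)}\to\mathbf 1_N\otimes\lambda^*,$$

*where $(y^*,\lambda^*)$ solves (2), so that $y^*$ is a v-GNE of (1).*

*Proof.* See Appendix D. □

By Remark 2 and Lemma 1, this contains both Theorems 2 and 3 of [1].

## V. Comparison and Case Study

### A. Comparison of the Proofs

Restricted monotonicity and Fejér monotonicity underlie both our proof and that of [1]. The table shows what has become of the individual steps.

| Step | In [1] | Here |
|---|---|---|
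| Restricted monotonicity | Four inner products and a $2\times2$ matrix (Lemma 4) | One error bound and a completed square |
| Descent | Resolvents, reflected resolvents, and their fixed points (Lemmas 2, 3, 5) | The sum of the two inequalities (11) |
| Passage to the limit | Continuity of the iteration, through an implicit function theorem (Lemma 6) | A closed graph and the first bound in (12) |
| Monotone case | Maximality of a sum and the general DR theorem | The same convergence argument as in the other case |

Beyond elementary convex analysis, we quote only the standard existence of a KKT pair under Assumption 5, which [1] needs as well.

### B. The Nash-Cournot Example

For the Nash-Cournot game in [1, Sec. V], the reported constants are $\eta\approx2.6513$, $\theta_1\approx10.6646$, $\theta_2\approx4.7084$, and $\sigma_1\approx0.4701$. With these values, (7) lowers the sufficient weight $\rho_\mu$ from about $114.8$ to about $94.8$.

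## VI. Conclusion and Future Directions

Both convergence theorems of [1] follow from one short argument, and the analysis is simplest when strong monotonicity is applied to the decisions $\mathcal R\boldsymbol y$. These lie in $\Omega$, whereas the average estimate need not, which explains why monotonicity outside $\Omega$ is unnecessary. The estimate in Appendix B does not involve the DR iteration. It may therefore help to relax global monotonicity requirements for other methods, such as the requirement noted in [13].

## Appendix

### A. Proof of Theorem 1

*Proof.* The last two rows of $0\in\mathcal T\omega=2\mathcal B\omega+\mathcal C\omega$ say that $\boldsymbol y=\mathbf 1_N\otimes x$ and $\boldsymbol\lambda=\mathbf 1_N\otimes\lambda$ for some $x,\lambda$. The Laplacian terms then vanish, and the first two rows become

$$-B_n\boldsymbol\mu\in\mathcal R^T\big(F(x)+N_\Omega(x)+A^T\lambda\big),\qquad-B_m\boldsymbol z\in\big[b_i-A_ix_i+N_{\mathbb R^m_+}(\lambda)\big]_i .$$

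The range of $B_q$ is $(\ker B_q^T)^\perp$, the set of vectors whose $N$ blocks sum to zero. So $\boldsymbol\mu$ and $\boldsymbol z$ exist exactly when each right-hand side contains a vector with zero block sum. The blocks of $\mathcal R^Tv$ sum to $v$, and a sum of copies of a convex cone is that cone. The condition is therefore (2). □

### B. Proof of Lemma 2

*Proof.* Let $g\in\mathcal F(\boldsymbol y)$ and $g^*\in\mathcal F(\boldsymbol y^*)$ be the subgradients occurring in $a$ and $a^*$. The points $x:=\mathcal R\boldsymbol y$ and $x^*:=\mathcal R\boldsymbol y^*$ lie in $\Omega$, since the normal cones there are nonempty. By (5) and monotonicity of normal cones,

$$\langle\omega-\omega^*,a-a^*\rangle\ge\langle x-x^*,g-g^*\rangle+\tfrac{\rho_\mu}2\langle\boldsymbol y-\boldsymbol y^*,L_n(\boldsymbol y-\boldsymbol y^*)\rangle. \tag{8}$$

Under Assumption 4, the right-hand side is nonnegative by hypothesis, for any $\omega^*$.

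Now let Assumption 5 hold. By Theorem 1, $\boldsymbol y^*=\mathbf 1_N\otimes x^*$, so $g^*=F(x^*)$. Put $\bar y:=\frac1N\sum_iy_i$ and $s:=\|\boldsymbol y-\mathbf 1_N\otimes\bar y\|$. By (4), $\|x-\bar y\|\le s$ and

$$\|\mathcal F(\boldsymbol y)-F(x)\|\le\|\mathcal F(\boldsymbol y)-\mathcal F(\mathbf 1_N\otimes\bar y)\|+\|F(\bar y)-F(x)\|\le(\theta_1+\theta_2)s. \tag{9}$$

Strong monotonicity between $x$ and $x^*$, followed by completing the square, gives

$$\langle x-x^*,g-g^*\rangle\ge\eta\|x-x^*\|^2-(\theta_1+\theta_2)s\|x-x^*\|\ge-\frac{(\theta_1+\theta_2)^2}{4\eta}s^2.$$

The distance from $\boldsymbol y-\boldsymbol y^*$ to $\ker L_n$ is $s$, so the last term of (8) is at least $\frac{\rho_\mu\sigma_1}2s^2$. By (7), the sum is nonnegative. □

### C. Proof of Lemma 3

*Proof.* Under Assumption 5, $\mathcal A$ is a continuous map plus the normal cone of the closed convex set $\{\omega\mid\mathcal R\boldsymbol y\in\Omega,\ \boldsymbol\lambda\ge0\}$. Its graph is therefore closed.

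Under Assumption 4, we use the argument for the easy direction of Minty's theorem [14]. Let $(\omega,a)$ be a limit of points of the graph. The first half of Algorithm 1, applied to $\tilde\omega=\omega+\Phi^{-1}a$, produces $\omega'$ with $a':=a+\Phi(\omega-\omega')\in\mathcal A\omega'$. By Lemma 2, $\mathcal A$ is monotone, so in the limit

$$0\le\langle\omega-\omega',a-a'\rangle=-\|\omega-\omega'\|_\Phi^2 .$$

Hence $(\omega,a)=(\omega',a')$ belongs to the graph. □

### D. Proof of Theorem 2

*Proof.* The system (2) has a solution. Under Assumption 4 this is a hypothesis. Under Assumption 5 it follows from two standard facts:

- A continuous, strongly monotone map $F$ on a nonempty closed convex set $\mathcal X$ admits a point $x$ with $0\in F(x)+N_{\mathcal X}(x)$ [15, Thm. 2.3.3].
- Under Assumption 2, $N_{\mathcal X}(x)=N_\Omega(x)+\{A^T\lambda\mid\lambda\ge0,\ \lambda^T(Ax-b)=0\}$ for $x\in\mathcal X$ [12, Cor. 23.8.1].

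Thus $\mathrm{Zer}(\mathcal T)\ne\varnothing$ by Theorem 1.

Call a pair $(\tilde\omega^*,\omega^*)$ *stationary* if

$$\Phi(\tilde\omega^*-\omega^*)\in\mathcal A\omega^*,\qquad\Phi(\omega^*-\tilde\omega^*)=\mathcal B\omega^*. \tag{10}$$

Adding the two relations shows that $\omega^*\in\mathrm{Zer}(\mathcal T)$. Conversely, every zero $\omega^*$ gives a stationary pair with $\tilde\omega^*:=\omega^*-\Phi^{-1}\mathcal B\omega^*$.

Fix any stationary pair, and set $u_k:=\omega^{(k+1)}-\omega^*$ and $w_k:=\tilde\omega^{(k)}-\tilde\omega^*$. Then $w_k=w_{k+1}+\delta^{(k)}$. Subtract (10) from (6), and apply Lemma 2 to the first relation and (5) to the second:

$$\langle u_k,\,w_k-u_k\rangle_\Phi\ge0,\qquad\langle u_k-\delta^{(k)},\,u_k-w_{k+1}\rangle_\Phi\ge0. \tag{11}$$

The sum of these inequalities is $\langle\delta^{(k)},w_{k+1}\rangle_\Phi\ge0$. Applying Cauchy-Schwarz to the first one, and expanding $\|w_{k+1}+\delta^{(k)}\|_\Phi^2$, we obtain

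$$\|u_k\|_\Phi\le\|w_k\|_\Phi,\qquad\|w_{k+1}\|_\Phi^2+\|\delta^{(k)}\|_\Phi^2\le\|w_k\|_\Phi^2. \tag{12}$$

Consequently $\delta^{(k)}\to0$, and the pairs $(\tilde\omega^{(k)},\omega^{(k+1)})$ are bounded. Pass to the limit in (6) along a convergent subsequence. By Lemma 3, the limit pair is stationary, so we may take it as the pair fixed above. For this choice, $\|w_k\|_\Phi$ is nonincreasing and tends to zero along a subsequence. Hence $w_k\to0$, and (12) gives $u_k\to0$. Thus $\omega^{(k)}\to\omega^*\in\mathrm{Zer}(\mathcal T)$, and Theorem 1 identifies the limit. □

### E. The Sum Rule for Extended-Valued Costs

This example justifies Remark 1 and is not used in the proof. Take two players joined by one edge, with $x_i=(s_i,t_i)\in\mathbb R^2$ and

$$\Omega_i=\{t_i\le0\},\qquad J_i=\iota_{\{t_i\ge s_i^2\}},\qquad A_i=[1,0],\qquad b_i=0.$$

Assumptions 1-3 hold, and $(x,\lambda)=(0,0)$ solves (2). The operator $\mathcal R^T\mathcal F+\frac{\rho_\mu}2L_n$ is the subdifferential of a proper closed convex function, so it is maximally monotone. However, at $x_i=0$ the left side of (3) is $\mathbb R^2$, while the right side is $\{0\}\times\mathbb R$.

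The minimization in Algorithm 1 is governed by the left side. With that subdifferential used in $\mathcal C$, the point $\omega^*=[0;\mathbf 1_2;0;0]$ is a zero of $\mathcal T$. Started from $\omega^*-\Phi^{-1}\mathcal B\omega^*$, the algorithm therefore returns $\omega^*$ at every iteration. Yet $(x,\lambda)=(0,1)$ violates (2), because $(-1,0)\notin\{0\}\times\mathbb R$.
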